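# The Value of Partially Observable Pursuit-Evasion Games on Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the pursuit-evasion game used as the benchmark for partially observable stochastic shortest-path games. A team of $K$ pursuers chases an equally fast evader whom they cannot see. The evader sees them, and the payoff is the expected capture time $W$. For the $n\times n$ grid we prove the following: (1) for every fixed $K\ge2$, $\ln W$ equals $n^{1/h}$ up to a factor $O(\log n)$, where $h=\lfloor\log_2K\rfloor+1$; (2) for $K=n^{1/s}$, the exponent $\log_nW$ grows exponentially in $s$; and hence (3) capture in polynomial expected time is possible exactly when the team has size $n^{\Omega(1)}$. All bounds are achieved by explicit strategies.

## 1 Introduction

Partially observable stochastic shortest-path games (POSSPGs) [Tomášek *et al.*, 2021] model an agent that must reach a goal against a better-informed opponent. Their standard example is pursuit-evasion on a grid. Tomášek *et al.* solve it numerically for two pursuers on grids up to $3\times5$, and the $3\times6$ instance does not reach their target precision in ten hours. Such computations cannot tell how long the search of a large area takes, or how much an additional pursuer helps.

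The answers are known when the information is symmetric. Two pursuers who see the evader catch him in time linear in the side of the grid [Mehrabian, 2011]. If neither side sees the other, one pursuer needs time nearly linear in the number of cells [Adler *et al.*, 2003].

When only the evader sees, the pursuers can guess his entire trajectory and repeat until they are right. Isler and Karnad [2008] use this argument and construct graphs on which an exponential slowdown is unavoidable. Kehagias *et al.* [2013] analyze a randomly walking invisible evader on the square grid, but leave the adversarial case there unresolved. For a fixed team on the $n\times n$ grid, we know of no earlier upper bound better than $2^{O(n)}$ and of no superpolynomial lower bound.

We show that the truth lies strictly between these. For every fixed $K\geq2$,

$$W=\exp\big(n^{1/h+o(1)}\big),\qquad h=\lfloor\log_2K\rfloor+1 .$$

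The exponent is $1/2$ for two or three pursuers, $1/3$ for four to seven, and so on. We also treat teams that grow with $n$, and show that $n^{o(1)}$ pursuers never achieve polynomial time.

Our pursuers move in a nested formation. A group that has come close to the evader hands him over to one of its halves at a much smaller scale, and only a few turning times must be guessed for this. Our evader keeps an escape direction at each scale, with the number of pursuers allowed in that direction halving from one scale to the next. Multi-scale evasion on grids is due to Balister *et al.* [2017]; see also Gillott [2025]. In those works the evader is faster than the pursuers. Ours cannot regain distance by running, and must recover his safety margins through randomization.

## 2 Pursuit-Evasion POSSPGs

Let $2\le n\le N$ and $K\ge2$. The cells are the pairs $(\alpha,\beta)\in\{1,\dots,N\}\times\{1,\dots,n\}$. The $K$ pursuers start in $(1,1)$ and the evader in $(N,n)$. In each step, all units simultaneously move left, right, up or down. A move off the grid leaves the unit in place. The evader is captured when he ends a step in the same cell as a pursuer, or exchanges cells with one.

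The pursuers are centrally controlled, and observe only their own positions and whether the game has ended. The evader observes the entire history. Both sides may randomize. Let $W=W_K(n,N)$ be the infimum, over strategies of the pursuers, of the worst-case expected capture time. With reward $-1$ per step, the value of the POSSPG is $-W$. Since the evader can stay in his corner,

$$W\ge N+n-2\ge n. \tag{1}$$

**Rotated coordinates** We use $u=\alpha+\beta$ and $v=\alpha-\beta$. The infinite grid becomes the set of integer points with $u\equiv v \pmod 2$, and its moves become $(\pm1,\pm1)$. The two coordinates can thus be controlled independently. Grid distance becomes the maximum norm, denoted $|\cdot|$. On the finite grid, each of $u,v$ varies by less than $2N$, and $u-v$ varies by less than $2n$.

## 3 Strategy of the Pursuers

### 3.1 Guessing a Plan

A *tracking rule* is a deterministic rule for pursuers starting in $(1,1)$. In each step, it is told the evader's cell and his current move before it chooses theirs. The next lemma is the guessing argument of Isler and Karnad [2008], applied to the moves of the pursuers instead of those of the evader.

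**Lemma 1.** *Suppose a tracking rule captures within $\tau$ steps from every initial cell of the evader. Suppose also that, over all initial cells and all walks of the evader, it produces at most $F$ different sequences of joint moves. Then $W\le F(\tau+2N)$.*

*Proof.* The pursuers play one of these sequences, chosen uniformly, return to their corner, and repeat. A round takes at most $\tau+2N$ steps.

Fix the history before a round and a pure strategy of the evader for that round. Running the rule against this strategy produces one of the sequences. Playing that sequence blindly produces the same play, and hence a capture. Averaging over pure strategies, each round succeeds with conditional probability at least $1/F$. □

### 3.2 Nested Formations

We may let the pursuers move on the infinite grid. Folding it onto the finite grid by reflections preserves adjacency and fixes every cell of the finite grid. Real pursuers who follow the folded trajectories therefore make every capture that the unfolded ones make.

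Fix $b\in\{2,4\}$ and an integer $M\ge2$, and put $d_j=2M^j$. We define *groups* with center $z$ recursively.

- A group of order $1$ consists of two pursuers, at $z+(d_1,d_1)$ and $z-(d_1+1,d_1+1)$.
- A group of order $j\ge2$ consists of $b$ groups of order $j-1$. Their centers are $z\pm(d_j,d_j)$ and, if $b=4$, also $z\pm(d_j,-d_j)$.

A group of order $j$ has $2b^{j-1}$ pursuers. It *covers* an evader at $x$ if $|x-z|\le d_j$.

A group of order $j$ *chases* the evader by moving rigidly, in periods of $\delta=d_j/2$ steps. At the start of a period, each coordinate of $z$ chooses the direction towards the corresponding coordinate of $x$, upwards in case of a tie. It keeps that direction for the whole period. At a period boundary, call a coordinate *locked* if it differs from the evader's by at most $2\delta$. The group covers the evader when both coordinates are locked.

During one period, a coordinate gains between $0$ and $2\delta$ on the evader in its chosen direction. This has two consequences.

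- A locked coordinate remains locked.
- An unlocked coordinate keeps its direction until it locks. Up to and including that moment, its difference from the evader's coordinate neither grows nor changes sign.

**Proposition 1.** *Let $h\ge2$ be an integer with $M^h\ge n$ and $K\ge2b^{h-2}$, and put $Z=N+M^h$. Then $\ln W=O(hM\ln Z)$ if $b=2$, and $\ln W=O(M\ln Z)$ if $b=4$. The implied constants are absolute.*

*Proof.* We construct a tracking rule. The pursuers first form a group of order $h-1$ whose center is the cell $(\alpha,\beta)=(-n,1)$. They can reach the folded positions simultaneously in $2N$ steps, by waiting in their corner as needed. Afterwards, pursuers who are not in use always make the move $(1,1)$.

The rule has $h$ stages. The *course* of a stage consists of its joint moves and the identity of the group used in the next stage. We count the possible courses.

*First stage.* The whole group chases until it covers the evader. Here $\delta=M^{h-1}$. Both coordinates start below the evader's and increase until they lock, so the stage takes $O(N)$ steps.

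Until the first coordinate locks, the center stays in row $1$. Suppose $u$ locks first; the other case is symmetric. At that moment the difference in $v$ is at most $2n+2\delta$. If $v$ locks $t$ steps later, the evader's $v$ has increased by at least $t-2n-2\delta$. His $u$ has then increased by at least $t-4n-2\delta$, and the center's $u$ by at least $t-4n-6\delta$.

Each downward period reduces the center's increase by $2\delta$. There are thus at most $2n/\delta+3\le2M+3$ such periods, and the stage has $Z^{O(M)}$ courses.

*Middle stages.* Suppose a group of order $j\ge2$ covers the evader. Each of its subgroups now chases him separately. Put $d=d_j$ and $\delta=M^{j-1}$, so that $d/\delta=2M$.

In each coordinate, the subgroup centers follow two trajectories, which start $2d$ apart with the evader between them. If neither had locked after $d$ steps, they would have met while remaining strictly on opposite sides of him. So after $2M$ periods, at least one trajectory is locked in each coordinate.

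If $b=4$, every combination of a $u$-trajectory and a $v$-trajectory belongs to a subgroup. Some subgroup therefore covers the evader, and the stage ends. It has at most $4\cdot16^{2M}$ courses.

If $b=2$ and neither subgroup covers him yet, they continue until one does. After possibly exchanging the coordinates, the upper center $z^+$ is locked only in $u$, and the lower center $z^-$ only in $v$.

Suppose the stage continues for $t$ further steps, where $t$ is a multiple of $\delta$. The $u$-coordinate of $z^-$ increases in all these steps. It starts at most $2d$ behind the evader and does not pass him. So the evader's $u$ increases by at least $t-2d$, which forces $t\le2N+2d$.

The $u$-coordinate of $z^+$ is locked, so it increases by at least $t-2d-4\delta$. It therefore moves down in at most $2M+2$ of the further periods. Symmetrically, the $v$-coordinate of $z^+$ always decreases, and that of $z^-$ moves up in at most $2M+2$ of them. The stage has $Z^{O(M)}$ courses.

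*Last stage.* A group of order $1$ covers the evader. Let $p^+$ and $p^-$ be its upper and lower pursuer. Call the four entries of $p^+-x$ and $x-p^-$ the *gaps*. Initially they lie in $[0,2d_1+1]$.

Let $x'$ be the evader's next cell. A pursuer adjacent to $x'$ captures by moving there, and a pursuer at $x'$ captures by an exchange. If neither is possible, $p^+$ decreases each coordinate in which it exceeds $x'$ and increases the others. The pursuer $p^-$ uses the mirror image of this rule.

A gap in $\{0,1\}$ then stays in $\{0,1\}$. Call a larger gap *open*. An open gap stays nonnegative and does not grow. It strictly decreases unless the evader moves away from that pursuer in that coordinate. Call a step *costly* if it decreases an open gap. There are $O(M)$ costly steps, and only they change the set of open gaps.

The two gaps of one pursuer have equal parity. So before capture, a pursuer without an open gap has gaps $(1,1)$. This cannot hold for both pursuers, because the entries of $p^+-p^-$ are always odd. Hence some gap is open.

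Given the set of open gaps, at most one move of the evader is neither costly nor immediately fatal:

1. If both coordinates have an open gap, these gaps prescribe both components of the move.
2. If both gaps in one coordinate are open, every move is costly.
3. Otherwise exactly one gap is open, say the $u$-gap of $p^-$. Then $p^+=x+(1,1)$. The evader must increase $u$, and the move $(1,1)$ is fatal. Only $(1,-1)$ remains.

The evader's walk therefore consists of $O(M)$ costly steps, separated by straight runs of length less than $N$, and a final step. He is captured within $O(MN)$ steps. There are $Z^{O(M)}$ such walks relative to the group's initial center, and the walk determines the course.

Altogether $\tau=Z^{O(1)}$. Multiplying the numbers of courses gives $F=Z^{O(hM)}$ for $b=2$. For $b=4$ it gives $F=Z^{O(M)}$, since $2^h\le Z$. Lemma 1 completes the proof. □

## 4 Strategy of the Evader

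Fix $\eta\in(0,1/2]$ and define

$$k_0=1,\qquad g_i=\lfloor\eta k_i\rfloor,\qquad k_{i+1}=2k_i-g_i .$$

Let $H$ be the least index with $k_H>K$, and put $B=10^8/\eta^2$. Throughout this section, $M$ and $R^*$ are real numbers satisfying

$$M\ge B^4,\qquad R^*\ge5,\qquad 200\,KBR^*M^H\le n. \tag{2}$$

We also set

$$\Lambda=\sqrt M,\qquad q=\frac{M}{B^3\ln M},\qquad D=\frac n{20},\qquad L=\Big\lfloor\frac q4\ln\frac{R^*}5\Big\rfloor .$$

By (2), we have $q\ge4$ and $BR^*M^H\le D/(10K)$. We will prove that $W\ge(4/3)^L$.

### 4.1 Continuous Relaxation

The evader first walks in $2a$ steps to the cell $(N-a,n-a)$, where $a=\lfloor n/8\rfloor$. We take this cell as the origin and this moment as time $0$. All pursuers are still at distance at least $n$. Since $2D+2\le a$, every cell within distance $2D+2$ of the origin belongs to the grid.

Before capture the pursuers learn nothing, so a pure strategy of theirs is a fixed sequence of joint moves. It suffices to give one strategy of the evader that works against every such sequence. Fix a sequence, ignore captures, and interpolate linearly. This gives $K$ fixed $1$-Lipschitz curves in $(\mathbb R^2,|\cdot|)$.

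The evader simulates a *virtual evader* $x(t)\in\mathbb R^2$ who starts at the origin and has speed at most $1$. The path of the virtual evader up to time $t$ will depend only on private randomness and on the pursuers' curves up to time $t$.

At each integer time $t$, the real evader moves each coordinate one unit towards $x(t)$, upwards in case of a tie. By induction, he is within distance $2$ of $x(t)$ at all integer times. A capture in the next step requires a pursuer within distance $2$ of him. He is therefore safe as long as $|x(t)|\le2D$ and all pursuers are at distance at least $5$ from $x(t)$.

### 4.2 Shields and Clearances

We measure the positions of pursuers relative to the virtual evader. For $e\in\{(\pm1,0),(0,\pm1)\}$ and $r\ge0$, let

$$Q(e,r)=\{p:\ |p|<Mr,\ \langle e,p\rangle>-r\},$$
$$S(e,r)=\{p:\ |p|<Mr,\ |\langle e,p\rangle|<r\}.$$

For $i<H$ we define two quantities.

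- The *shield* $r_i$ is the largest $r$ for which some $Q(e,r)$ contains fewer than $k_i$ pursuers.
- The *clearance* $c_i$ is the largest $r$ for which some $S(e,r)$ contains at most $g_i$ pursuers.

The maxima are attained because the sets are defined by strict inequalities. We put $r_i=\infty$ for $i\ge H$. Relative positions move at speed at most $2$, so $r_i$ and $c_i$ are $2$-Lipschitz in time for $i<H$.

Fewer than $k_i$ pursuers are at distance less than $r_i$. In particular, no pursuer is closer than $r_0$. The next lemma passes a shield down by one scale.

**Lemma 2.** *For $i<H$ we have $r_i\ge\min\{c_i,\ r_{i+1}/M\}$.*

*Proof.* Let $r$ be the minimum. The open ball of radius $Mr$ contains at most $k_{i+1}-1$ pursuers. Some strip $S(e,r)$ contains $g\le g_i$ of them. One of the two remaining sides of the ball contains at most $(k_{i+1}-1-g)/2$. This side and the strip together form $Q(e,r)$ or $Q(-e,r)$, which thus contains at most $(k_{i+1}-1+g_i)/2<k_i$ pursuers. □

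### 4.3 Legs and Episodes

The strategy maintains a scale $R$, and we write $R_i=RM^i$. The *rank* of a position is the largest $i\in\{0,\dots,H\}$ such that

$$c_j\ge BR_j\Lambda^{i-1-j}\qquad\text{for all }j<i. \tag{3}$$

A position is *clear* if $|x|\le D$ and all pursuers are at distance at least $D/(10K)$. The initial position is clear. We also define

$$\theta_j(t)=\max\big\{R_j,\ \sqrt{tR_j}/M\big\}.$$

The virtual evader repeats Algorithm 1 until it fails. After a failure, the real evader plays arbitrarily. A run of the algorithm is an *episode*, and an iteration of its loop is a *leg*. Within a leg, $t$ denotes the time since its start, and $e^\perp$ is an axis direction perpendicular to $e$.

> **Algorithm 1:** One episode, started in a clear position
>
> 1. Set $R\leftarrow R^*$.
> 2. Repeat $L$ times:
>    - (a) Let $i$ be the rank. Draw $y$ uniformly from $[-D,D]^2$ and put $w=(y-x)/(3D)$.
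>    - (b) If $i=H$, plan to move with velocity $w$ for time $\ell=T=3D$.
>    - (c) If $i<H$, choose $e$ such that $Q(e,R_i)$ contains fewer than $k_i$ pursuers. Draw $\xi$ uniformly from $[-1,1]$. Plan to move with velocity $w$ for time $\ell=R_i/q$, and then with velocity $e+\xi e^\perp$ until time $T=\ell+B^2R_i$.
>    - (d) Follow the plan. Abort it as soon as $c_j(t)\le\theta_j(t)$ for some $j<i$.
>    - (e) If $i=H$, the plan was not aborted, and the position is clear, return *success*.
>    - (f) Set $R\leftarrow(1-2/q)R$.
> 3. Return *failure*.

All draws are independent, and $e$ is chosen by a fixed rule from the position at the start of the leg. Every plan has $T\ge R_i$. For $i<H$ we also have

$$T\le2B^2R_i\le R_{i+1}/q. \tag{4}$$

We first show that the evader is safe throughout an episode, whatever the outcomes of his draws.

**Lemma 3.** *An episode starts with rank $H$, and the direction in step (c) always exists. Throughout the episode, the virtual evader has speed at most $1$, satisfies $|x|\le2D$, and is at distance at least $5$ from all pursuers.*

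*Proof.* Motion with velocity $w$ follows a segment towards a point of $[-D,D]^2$, so it does not increase $\max\{|x|,D\}$. By (4), all other motion in the episode has total duration at most

$$\sum_{\nu\ge0}(1-2/q)^\nu R^*M^H/q=R^*M^H/2\le D.$$

Hence $|x|\le2D$ and $|w|\le1$.

Initially no pursuer is closer than $BR_H$. So $r_j,c_j\ge BR_{H-1}$ for all $j<H$. This gives rank $H$, and also

$$r_j\ge R_j\qquad\text{for all }j. \tag{5}$$

Suppose (5) holds at the start of a leg of rank $i$. Then $e$ exists if $i<H$. We claim that $r_j\ge(1-2/q)R_j$ throughout the leg. This is trivial for $j\ge H$, and there are three other cases.

1. For $i<j<H$, the shield loses at most $2T\le2R_j/q$.
2. For $j=i<H$, consider a pursuer whose relative position $p$ starts outside $Q(e,R_i)$. If initially $|p|\ge MR_i$, then $|p|\ge(1-2/q)MR_i$ throughout, by (4). Otherwise $\langle e,p\rangle\le-R_i$ initially. This quantity grows by at most $2R_i/q$ up to time $\ell$. It does not grow afterwards, since the evader moves at full speed in direction $e$. In both cases the pursuer stays outside $Q(e,(1-2/q)R_i)$.
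3. For $j<i$, condition (3) gives $c_j(0)>\theta_j(0)$. By continuity and step (d), $c_j(t)\ge\theta_j(t)\ge R_j$ throughout the leg. The claim follows from Lemma 2 by downward induction on $j$.

So (5) holds again after step (f). During the $L$ legs we therefore have

$$r_0\ge R^*(1-2/q)^L\ge R^*\exp(-4L/q)\ge5. \qquad\square$$

### 4.4 Progress of a Leg

It remains to show that an episode rarely fails. Fix a leg of rank $i$ and condition on everything before its draws. In this subsection, $x(t)$ and $c_j(t)$ refer to the entire planned path on $[0,T]$, even if it is aborted.

The next lemma confines the positions of small clearance to the neighborhoods of a few curves. It is a moving version of the standard quantile construction of weak $\varepsilon$-nets for boxes.

**Lemma 4.** *Let $j=i-d<H$, where $0\le d\le i$. There are at most $16\cdot4^d/\eta^2$ curves, called markers, that are $1$-Lipschitz, do not depend on $y$ or $\xi$, and have the following property. Suppose $c_j(t)\le r$, and either $r\le BR_i$ or $i=H$. Then $x(t)$ is within distance $r$ of a marker at time $t$.*

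*Proof.* If $i+2\ge H$, let $P$ be the set of all pursuers. Otherwise let $P$ consist of those at distance less than $R_{i+2}$ at the start of the leg. By (5), $|P|<k_{i+2}\le2^{d+2}k_j$.

Every pursuer within distance $Mr$ of $x(t)$ belongs to $P$. Indeed, in the second case his initial distance was at most $Mr+2T\le(B+2)R_{i+1}<R_{i+2}$.

At each time, sort the absolute $u$-coordinates of $P$ and keep the order statistics whose index is divisible by $g_j+1$. Do the same for $v$. The markers are all pairs formed from these two lists. Order statistics of $1$-Lipschitz functions are $1$-Lipschitz. Since $g_j+1>\eta k_j$, there are at most $(2^{d+2}/\eta)^2$ markers.

If $c_j(t)\le r$, the closure of each strip $S(e,r)$ contains at least $g_j+1$ members of $P$. So in each coordinate, $g_j+1$ consecutive order statistics lie within distance $r$ of the evader's coordinate. One of them was kept. □

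For $1\le d\le i$, let $E_d$ be the event that $c_{i-d}(t)\le\theta_{i-d}(t)$ for some $t\in[0,T]$. If $i<H$, let $E_0$ be the event that the planned final position has rank at most $i$, using the current $R$. If $i=H$, let $E_0$ be the event that this position is not clear.

**Lemma 5.** *We have $\mathbb P[E_0]\le1/100$ and $\mathbb P[E_d]\le4^{-d}/20$ for $1\le d\le i$. Any time $t$ witnessing $E_d$ with $d\ge1$ satisfies $t\ge R_{i-d}$.*

*Proof.* We start with $E_0$. If $i=H$, the endpoint is $y$. It is too close to some pursuer with probability at most $K/(10K)^2\le1/100$.

If $i<H$, then $E_0$ implies $c_{i-d}(T)\le BR_i\Lambda^{-d}$ for some $0\le d\le i$. The $e^\perp$-coordinate of $x(T)$ has density at most $1/(2B^2R_i)$. Lemma 4 gives

$$\mathbb P[E_0]\le\sum_{d\ge0}\frac{16\cdot4^d}{\eta^2}\cdot\frac1{B\Lambda^d}\le\frac1{100}.$$

Now let $d\ge1$. Put $j=i-d$, $\theta=\theta_j$ and $t_0=BR_j\Lambda^{d-1}/4$. Since $t_0\ge2R_j$, we have $\theta(t)\le t/2$ for $t\ge t_0$. For $t\le t_0$, condition (3) gives $c_j(t)\ge4t_0-2t>\theta(t)$. Every witness of $E_d$ therefore exceeds $t_0$, which proves the last assertion.

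If $i<H$, then for $t\le T$ we have

$$\theta(t)\le\theta(R_{i+1})=R_i\Lambda^{-d-1}. \tag{6}$$

Lemma 4 thus applies with $r=\theta(t)$, both for $i<H$ and for $i=H$.

We next bound the density of $x(t)$. The velocity $w$ is uniform on a square of side $2/3$, so for $t\le\ell$ the density is at most $9/(4t^2)$. For $t>\ell$, the two coordinates are independent. Along $e$ the density is at most $3/(2\ell)$. Along $e^\perp$ it is at most $\min\{3/(2\ell),\,1/(2(t-\ell))\}\le3/t$. The density of $x(t)$ is therefore bounded by

$$f(t)=\begin{cases}5/t^2,&t\le\ell,\\ 5/(\ell t),&t>\ell.\end{cases}$$

Fix a marker $m$, and suppose $|x(t)-m(t)|\le\theta(t)$ for some $t\in[t_0,T]$. For $t'\in[t-\theta(t),t]$ we have $t'\ge t/2$, and so $\theta(t)/2\le\theta(t')\le\theta(t)$. Also $|x(t')-m(t')|\le3\theta(t)\le6\theta(t')$. Consequently

$$\int_{t_0/2}^T\frac{\mathbf 1\{|x(t')-m(t')|\le6\theta(t')\}}{\theta(t')}\,dt'\ge1.$$

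Taking expectations, the probability that such a time $t$ exists is at most $144\int_{t_0/2}^T\theta(t)f(t)\,dt$.

To bound the part with $t\le\ell$, we use

$$\int_{t_0/2}^\infty\frac{\theta(t)}{t^2}\,dt\le\frac{2R_j}{t_0}+\frac2M\sqrt{\frac{2R_j}{t_0}}\le\frac{14}{B\Lambda^{(d-1)/2}}.$$

The part with $t>\ell$ occurs only for $i<H$. There (4) and (6) give

$$\int_\ell^T\frac{\theta(t)}{\ell t}\,dt\le\frac{q\ln M}{\Lambda^{d+1}}=\frac1{B^3\Lambda^{d-1}}.$$

Summing over the markers, and using $\eta^2B=10^8$ and $\sqrt\Lambda\ge16$, we obtain

$$\mathbb P[E_d]\le\frac{16\cdot4^d}{\eta^2}\cdot\frac{144\cdot5\cdot15}{B\Lambda^{(d-1)/2}}\le\frac{4^{-d}}{20}. \qquad\square$$

These estimates show that the rank drifts upwards.

**Proposition 2.** *Under condition (2), $W\ge(4/3)^L$.*

*Proof.* Consider a leg of rank $i$. Put $X=0$ if it ends the episode with success. Otherwise put $X=2^{i-i'}$, where $i'$ is the rank after step (f). Decreasing $R$ cannot decrease the rank, so we may bound $i'$ from below using the old $R$.

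Suppose the leg ends at a time $t\ge R_j$, where $j\le i$. For all $j'<j-2$, step (d) ensures

$$c_{j'}(t)\ge\frac{\sqrt{R_jR_{j'}}}M=R_{j'}\Lambda^{j-j'-2}\ge BR_{j'}\Lambda^{(j-2)-1-j'}.$$

Hence $i'\ge j-2$. There are now three cases.

1. The leg is aborted because of level $i-d$. Then $E_d$ holds, and $X\le2^{d+2}$ by the last assertion of Lemma 5.
2. The leg is completed and $E_0$ holds. Then $X\le4$, since $T\ge R_i$.
3. The leg is completed and $E_0$ does not hold. Then $X\le1/2$.

By Lemma 5, conditionally on the past,

$$\mathbb E[X]\le\frac12+\frac4{100}+\sum_{d\ge1}2^{d+2}\,\frac{4^{-d}}{20}<\frac34.$$

An episode starts with rank $H$. If it fails, the product of its $L$ variables $X$ telescopes to at least $1$. If it succeeds, the product is $0$. So each episode fails with conditional probability at most $(3/4)^L$.

The expected index of the first failing episode is thus at least $(4/3)^L$. Every successful episode lasts at least $3D\ge1$ time units. By Lemma 3 and Section 4.1, the capture time is at least this index. □

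## 5 Value of the Game

### 5.1 Fixed and Growing Teams

**Theorem 1.** *Let $K\ge2$ and $h=\lfloor\log_2K\rfloor+1$. There are constants $c_K,C_K>0$ such that, for all $N\ge n\ge2$,*

$$c_K\,\frac{n^{1/h}}{\ln n}\ \le\ \ln W_K(n,N)\ \le\ C_K\,n^{1/h}\ln N.$$

*Proof.* For the upper bound, apply Proposition 1 with $b=2$ and $M=\lceil n^{1/h}\rceil$. It uses $2^{h-1}\le K$ pursuers, and $Z\le(2K+1)N$.

For the lower bound, take $\eta=1/(K+1)$. Then $g_i=0$ as long as $k_i\le K$, so $H=h$. Put $R^*=15$ and $M=(n/(3000KB))^{1/h}$. For large $n$, condition (2) holds and $L=\Omega(n^{1/h}/\ln n)$, so Proposition 2 applies. The remaining values of $n$ are covered by (1). □

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. If $2\le K\le n\le N$ and $s=\ln n/\ln K$, then*

$$c\,\exp(s/17)\ln n\ \le\ \ln W_K(n,N)\ \le\ C\,4^s\ln N.$$

*Proof.* For the upper bound, take $b=4$, $h=2+\lfloor\log_4(K/2)\rfloor$ and $M=\lceil n^{1/h}\rceil$. Since $h>\log_4K$, we have $M\le2\cdot4^s$. Also $Z\le N+2Kn\le3N^2$. Proposition 1 gives the claim.

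For the lower bound, take $\eta=1/2$. Then $k_{i+1}\ge3k_i/2$, so $H\le1+\log_{3/2}K\le4\ln K$. Put $M=\exp(s/16)$ and $R^*=5n^{1/4}$. Then $R^*M^H\le5\sqrt n$.

Since $K=n^{1/s}$ and $n\ge2^s$, condition (2) holds once $s$ exceeds an absolute constant. Proposition 2 then applies with

$$L=\left\lfloor\frac{\exp(s/16)}{B^3s}\,\ln n\right\rfloor,$$

which gives the claim. For bounded $s$, it follows from (1). □

Additional pursuers never increase $W$, so Theorem 2 characterizes polynomial capture time.

**Corollary 1.** *For team sizes $K(n)\ge2$, the capture time $W_{K(n)}(n,n)$ is bounded by a polynomial in $n$ if and only if $K(n)\ge n^\varepsilon$ for some $\varepsilon>0$ and all large $n$.*

### 5.2 Variants and Consequences

**Other move rules** Both strategies tolerate an opponent who may wait. For large $n$, Theorem 1 also holds in the alternating game of Kehagias *et al.* [2013], with waiting allowed and starting cells chosen by the players. The tracking rule already responds to the evader's latest move. The evader can start next to a clear position, which exists by the area estimate in Lemma 5. Their adversarial capture time for two pursuers on the $n\times n$ grid is therefore $\exp(n^{1/2+o(1)})$.

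**Sensors** Suppose the pursuers detect the evader within distance $\rho$. Replace the safety distance $5$ by $\rho+5$ in Section 4, including in the definition of $L$, and take $R^*=3(\rho+5)$. No detection occurs before the first failure, so until then a pure strategy of the pursuers is still a fixed sequence of moves. The lower bound of Theorem 1 thus holds with $n/(\rho+1)$ in place of $n$, whenever this ratio is sufficiently large.

**Horizons and discount factors** The total reward over $k$ steps is at least $-k$, and the $\gamma$-discounted reward is at least $-1/(1-\gamma)$. Approximating the value within $\varepsilon$ by one of these objectives requires $k\ge W-\varepsilon$ or $1/(1-\gamma)\ge W-\varepsilon$, respectively. For two pursuers on the square grid, these quantities are $\exp(\Omega(\sqrt n/\log n))$, although the game has only $O(n^6)$ states. Experiments on $3\times N$ grids cannot reveal this, since by Theorem 1 the capture time is polynomial in $N$ at every fixed width.

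## 6 Conclusion

We have determined the exponent of the capture time on square grids for every fixed team of at least two blind pursuers. It improves exactly when the team size reaches a power of two. Polynomial capture time requires $n^{\Omega(1)}$ pursuers, and every fixed positive power of $n$ suffices.

The results are asymptotic, and the constants in the evader's strategy are far too large to say anything about small instances. Two quantitative gaps remain: the logarithmic factors in Theorem 1, and the base of the exponential in Theorem 2. It is also open what the corresponding trade-off is on general planar graphs.
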